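\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Many Observables Must Share a Latent Factor? Factor Width of Gaussian Stars and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian star explains $n$ correlated observables by one latent factor that reaches all of them. We ask for the least $k$ such that the same distribution can be generated by independent factors, each reaching at most $k$ observables. This number is the factor width of the correlation matrix, and it is NP-hard to compute in general. We show that for every star it equals $\lceil\lambda\rceil$ or $\lceil\lambda\rceil+1$, where $\lambda$ is the largest eigenvalue. It equals $\lceil\lambda\rceil$ whenever no edge has signal to noise ratio above $\lceil\lambda\rceil-1$, and this threshold is sharp. Over an explicit range of $k$ we also solve Constrained Minimum Determinant Factor Analysis (CMDFA) with factors of width $k$, which gives the cost of such factors in common information. Finally, for every Gaussian latent tree, and more generally whenever all partial correlations are non-negative, the width lies between $\lambda$ and $16\lambda$, whatever the value of $n$.
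\end{abstract}

\section{INTRODUCTION}
Factor Analysis accounts for the dependence among observables by means of independent latent variables. The cost of such an account is usually taken to be the number of factors, or the information they carry. The second choice is Wyner's common information \cite{wyner}, which for Gaussian vectors is computed by CMDFA \cite{mw,lccv}. Hasan, Wei and Moharrer \cite{hwm} solved CMDFA for a latent star. They found that when one edge is strong enough, the hub of the star is beaten by a model with $n-1$ factors.

Thus a star distribution has competing explanations with many factors, and one may ask whether it needs a hub at all. If the number of factors is unrestricted, how many observables must the widest factor reach? By a result of Kela et al.\ \cite{kela}, the answer, even for nonlinear and non-Gaussian models, is the \emph{factor width} of the correlation matrix, a notion due to Boman et al.\ \cite{boman}.

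Earlier work on evaluating this width falls into three groups. The first treats special cases exactly. These include width two \cite{boman}, chordal zero patterns (see \cite{jmp}), and matrices with all correlations equal, that is, stars with equal edge weights \cite[Prop.~5.3]{gks}. The second gives general sufficient conditions. Averaging over all principal submatrices of a fixed size bounds the width of a correlation matrix by
\begin{equation}\label{old}
\lceil n-(n-1)\lambda_{min}\rceil,
\end{equation}
see \cite{ring}, and other spectral conditions appear in \cite{jmpp}. These bounds can be of order $n$ for stars whose width is bounded. The third concerns complexity. Johnston et al.\ \cite{jlrs} proved that the width is NP-hard to compute, and identified it with the least number of guesses that determines a pure quantum state without error. We know of no result that determines the width of a star with general weights, or of a latent tree, even up to a constant factor.

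This paper shows that for these models the width is governed by the largest eigenvalue $\lambda$. For stars we find it exactly under a non-dominance condition (Theorem \ref{nd}), and to within one in all cases (Theorem \ref{dom}). Both results rest on a lemma about pairwise independent events. We then treat CMDFA under a width constraint (Theorem \ref{ci}). A different argument, based on random walks, gives the bound $16\lambda$ for trees (Theorem \ref{tree}). Some numerical examples close the paper.

\section{Definitions and Notations}
A prime denotes transposition, $|A|$ is the determinant of a matrix $A$, and logarithms are natural. We write $\vec e_i$ for a coordinate vector, $\vec 1_S$ for the indicator vector of a set $S$, and $\vec 1$ for the vector of ones. The number of nonzero entries of $\vec v$ is $N(\vec v)$, and $\vec v$ is \emph{$k$-sparse} if $N(\vec v)\le k$.

Let $\mathcal F_k$ be the set of finite sums of matrices $\vec v\vec v\,'$ with $\vec v$ real and $k$-sparse. The \emph{width} $w(A)$ of a positive semidefinite matrix $A$ is the least $k\ge1$ with $A\in\mathcal F_k$. The set $\mathcal F_k$ is a closed convex cone \cite[Sec.~3]{gks}, so it contains the expectation of any integrable random element of itself. The width is unchanged by $A\mapsto RAR$ with $R$ diagonal and invertible. It does not increase on passing to a principal submatrix.

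\section{Formulation of the Problem}
Let $\vec X\sim\mathcal N(0,\Sigma_x)$, where $\Sigma_x$ is a positive definite correlation matrix, and put $\lambda=\lambda_{max}(\Sigma_x)$. A \emph{model of width $k$} for $\vec X$ consists of independent random variables $W=(W_1,\dots,W_m)$, with arbitrary laws, and sets $S_1,\dots,S_m$ of at most $k$ indices each, such that
\begin{itemize}
\item $X_1,\dots,X_n$ are conditionally independent given $W$;
\item the conditional law of $X_i$ depends only on those $W_l$ with $i\in S_l$.
\end{itemize}
Let $C_k$ be the infimum of $I(\vec X;W)$ over these models, with $\inf\emptyset=\infty$. Then $C_n$ is Wyner's common information. We seek the least $k$ for which a model exists, and the value of $C_k$.

Our main object is the star of \cite{hwm},
\begin{equation}\label{star}
\Sigma_x=\vec\alpha\vec\alpha\,'+\diag(1-\alpha_1^2,\dots,1-\alpha_n^2),\qquad n\ge2.
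\end{equation}
Changing the signs of observables affects nothing, so we take $1>\alpha_1\ge\dots\ge\alpha_n>0$. The signal to noise ratio of the $i$th edge and the total communality are
\[
\theta_i^2=\frac{\alpha_i^2}{1-\alpha_i^2},\qquad \mu=\sum_{i=1}^n\alpha_i^2 .
\]
From \eqref{star}, $\mu<\lambda<\mu+1$. The function
\[
\phi(t)=\sum_{i=1}^n\frac{\alpha_i^2}{t-1+\alpha_i^2}
\]
decreases from $n$ to $0$ on $[1,\infty)$. If $\phi(t)=1$, the positive vector with entries $\alpha_i/(t-1+\alpha_i^2)$ is an eigenvector of $\Sigma_x$ with eigenvalue $t$, and so $t=\lambda$ by the Perron--Frobenius theorem. Hence $\lambda>1$, and for $k\ge1$,
\begin{equation}\label{secular}
\phi(k)\le1\iff k\ge\lambda .
\end{equation}

We call the star \emph{$k$-dominant} if $\theta_1^2>k-1$. This differs from the dominance condition $\theta_1>\sum_{i\ge2}\theta_i$ that governs CMDFA in \cite{hwm}.

\section{Solutions to the Width Problem}
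We begin with the reduction to matrices, which is not new. Its first part follows from \cite{kela}, and its second part is the usual entropy argument for $C_n$ \cite{lccv}. A proof is included for completeness.

\begin{thm}\label{red}
A model of width $k$ exists if and only if $w(\Sigma_x)\le k$. Moreover,
\begin{equation}\label{prog}
C_k=\inf\Big\{\tfrac12\log\frac{|\Sigma_x|}{|D|}:\ \Sigma_x-D\in\mathcal F_k\Big\},
\end{equation}
where $D$ ranges over positive definite diagonal matrices.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{red}}]
Given a model, let $\vec F=\E[\vec X|W]$. The covariance $D$ of $\vec X-\vec F$ is diagonal. The martingale differences
\[
\E[\vec F|W_1,\dots,W_l]-\E[\vec F|W_1,\dots,W_{l-1}]
\]
are orthogonal, and by independence the $l$th one vanishes outside $S_l$. Their covariances add up to $\Sigma_x-D$. Hence $\Sigma_x-D$ and $\Sigma_x$ belong to $\mathcal F_k$. The maximum entropy property of Gaussians gives $I(\vec X;W)\ge\frac12\log(|\Sigma_x|/|D|)$, which is infinite if $D$ is singular.

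Conversely, let $\Sigma_x-D=\sum_l\vec v_l\vec v_l\,'$ with each $\vec v_l$ $k$-sparse and $D\succeq0$ diagonal. Take independent standard Gaussians $W_l$ and independent noise $\vec Z\sim\mathcal N(0,D)$. Then $\vec X=\sum_l\vec v_lW_l+\vec Z$ is a model attaining this bound.
\end{proof}

We also record a standard lower bound. If $\Sigma_x=\sum_l\vec v_l\vec v_l\,'$ with $k$-sparse vectors, and $\vec\psi$ is a unit vector, the Cauchy--Schwarz inequality gives
$\vec\psi\,'\Sigma_x\vec\psi\le k\sum_l\sum_i\psi_i^2v_{l,i}^2=k$. Thus
\begin{equation}\label{lower}
w(\Sigma_x)\ge\lceil\lambda\rceil .
\end{equation}
For general matrices this is far from tight, as an example in Section \ref{sectree} shows.

\subsection{Non-dominant Case}
To replace the hub by narrow factors, we need small random sets that contain each pair of indices with a prescribed probability of product form. Independent sampling has the right pair probabilities but sometimes gives large sets. The following Lemma removes the large sets altogether.

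\begin{lem}\label{pair}
Let $k\ge1$ be an integer and let $\vec x\in[0,1]^n$ satisfy $\sum_ix_i\le k-1$. There is a random set $S$, always of size at most $k$, such that
\[
\PP(i\in S)=x_i,\qquad \PP(i,j\in S)=x_ix_j\quad(i\ne j).
\]
\end{lem}

Conditioning on $i\in S$ shows that $\sum_{j\ne i}x_j\le k-1$ is necessary whenever $x_i>0$, so $k-1$ cannot be replaced by a larger number independent of $n$. The cases $k=n-1$ and $x_1=\dots=x_n$ follow from the tight bounds of Ramachandra and Natarajan \cite{rn}. Our proof compares a continuous and a discrete optimum of a quadratic, in the spirit of Motzkin and Straus \cite{ms}.

\begin{proof}[\textbf{Proof of Lemma \ref{pair}}]
By appending coordinates, and later deleting them from $S$, we may assume $\sum_ix_i=k-1$. Put
\begin{align*}
V&=\{\vec y\in\{0,1\}^n:\ \vec1\,'\vec y\le k\},\\
P&=\{\vec x\in[0,1]^n:\ \vec1\,'\vec x=k-1\}.
\end{align*}
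We must show that $(x_i,x_ix_j)_{i\neq j}$ is a convex combination of the corresponding points for $\vec y\in V$. By the separating hyperplane theorem, it suffices to prove the following: \emph{a multilinear polynomial $f$ of degree at most two that is non-negative on $V$ is non-negative on $P$.}

We use induction on $n$, for all $k$ at once, the case $n=0$ being trivial. Let $\vec x$ minimize $f$ on $P$. If some $x_i$ is $0$ or $1$, fix that variable and apply the induction hypothesis with $k-x_i\ge1$ in place of $k$. We may therefore assume $0<x_i<1$ for all $i$. Then $n\ge k$, and $\nabla f(\vec x)$ is a multiple of $\vec1$.

Let $\vec y=\vec1_T$ minimize $f$ among the points of $V$ with exactly $k$ ones. Let $\vec u$ agree with $\vec x$ on $T$ and vanish elsewhere. Define
\[
\vec a=\vec y-\vec u,\quad \vec b=\vec x-\vec u,\quad A=\vec1\,'\vec a,\quad B=\vec1\,'\vec b .
\]
The vectors $\vec a$ and $\vec b$ are non-negative, are supported on $T$ and its complement respectively, and satisfy $A=B+1$. Let $\vec g=\nabla f(\vec u)$, and let $H$ be the Hessian of $f$, which is constant and has zero diagonal.

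The vector $\vec d=A\vec b-B\vec a$ is orthogonal to $\vec1$, hence to $\nabla f(\vec x)=\vec g+H\vec b$. That is,
\begin{equation}\label{e1}
0=\vec g\,'\vec d+A\,\vec b\,'H\vec b-B\,\vec a\,'H\vec b .
\end{equation}
For $i\in T$ and $j\notin T$, the choice of $\vec y$ gives
\begin{align*}
0&\le f(\vec y-\vec e_i+\vec e_j)-f(\vec y)\\
&=(\vec g+H\vec a)'(\vec e_j-\vec e_i)-H_{i,j}.
\end{align*}
Multiply by $a_ib_j$, sum, and use $A-1=B$ to obtain
\begin{equation}\label{e2}
0\le\vec g\,'\vec d+B\,\vec a\,'H\vec b-B\,\vec a\,'H\vec a .
\end{equation}
The mixed terms cancel when \eqref{e1} and \eqref{e2} are added. Half of the sum reads
\begin{align*}
0&\le A\big(\vec g\,'\vec b+\tfrac12\vec b\,'H\vec b\big)-B\big(\vec g\,'\vec a+\tfrac12\vec a\,'H\vec a\big)\\
&=A\big(f(\vec x)-f(\vec u)\big)-B\big(f(\vec y)-f(\vec u)\big).
\end{align*}
Therefore $Af(\vec x)\ge Bf(\vec y)+f(\vec u)$. Here $f(\vec y)\ge0$. By multilinearity $f(\vec u)$ is an average of the values $f(\vec1_R)$ over $R\subseteq T$, so $f(\vec u)\ge0$ too. Hence $f(\vec x)\ge0$.
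\end{proof}

The next Lemma allows an arbitrary diagonal, which will be needed for CMDFA. For $a_1,\dots,a_n>0$, let $\Sigma_t(\vec a)$ have diagonal entries $a_i$ and off-diagonal entries $\alpha_i\alpha_j$.

\begin{lem}\label{diag}
Let $k\ge2$ be an integer and put
\begin{equation}\label{pi}
p_i=\frac{\alpha_i^2}{(k-1)a_i+\alpha_i^2}.
\end{equation}
If $\Sigma_t(\vec a)\in\mathcal F_k$, then $\sum_ip_i\le1$. The converse holds if $\max_ip_i\le1/(k+1)$ or if $k=2$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{diag}}]
Multiplying row and column $i$ by $p_i/\alpha_i$ turns $\Sigma_t(\vec a)$ into the matrix $M$ with
\[
M_{i,j}=p_ip_j\quad(i\ne j),\qquad M_{i,i}=\frac{p_i(1-p_i)}{k-1}.
\]
With $s=\sum_ip_i$ we have
\begin{equation}\label{cs}
k\tr M-\vec1\,'M\vec1=s-s^2 .
\end{equation}
The left side is non-negative on $\mathcal F_k$, since $(\vec1\,'\vec v)^2\le k\,\vec v\,'\vec v$ for $k$-sparse $\vec v$. This proves the first claim.

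For the converse we may assume $s=1$. Indeed, we can append further numbers $p_i\in(0,1/(k+1)]$ and pass to a principal submatrix at the end. If $k=2$, then
$M=\sum_{i<j}p_ip_j(\vec e_i+\vec e_j)(\vec e_i+\vec e_j)'$.

Suppose now that $\max_ip_i\le1/(k+1)$. The numbers $1-(k+1)p_i$ lie in $[0,1]$ and add up to $n-k-1$. Apply Lemma \ref{pair} to them, with $n-k$ in place of $k$, and let $S$ be the complement of the resulting set. Then $|S|\ge k$ always, and $\PP(i,j\in S)=(k+1)^2p_ip_j$ for $i\ne j$. Let $T$ be a uniformly chosen $k$-element subset of $S$, and put
\[
\widetilde M=\frac1{(k+1)^2}\,\E\Big[\frac{|S|(|S|-1)}{k(k-1)}\,\vec1_T\vec1_T\,'\Big]\in\mathcal F_k .
\]
Its off-diagonal entries are $p_ip_j$. Since $|T|=k$,
\[
(k-1)\widetilde M_{i,i}=\sum_{j\ne i}\widetilde M_{i,j}=p_i(1-p_i).
\]
Thus $\widetilde M=M$.
\end{proof}

In graph language, we have found a fractional $K_k$-decomposition of the complete graph with edge weights $p_ip_j$. Montgomery's theorem for general dense graphs \cite{mont} would give this for $k\ge4$ when $\max_ip_i\le1/(100k)$. The constant $1/(k+1)$ is the one in Nash-Williams' conjecture for $k=3$. For $k\ge4$ it fails for general graphs \cite{dhlp}.

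\begin{thm}\label{nd}
Let $k\ge2$ be an integer. A star that is not $k$-dominant has a model of width $k$ if and only if $\lambda\le k$. In particular,
\[
\theta_1^2\le\lceil\lambda\rceil-1\quad\Longrightarrow\quad w(\Sigma_x)=\lceil\lambda\rceil .
\]
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{nd}}]
Take $\vec a=\vec1$ in Lemma \ref{diag}. Then $\sum_ip_i=\phi(k)$ and $\max_ip_i=p_1$. The condition $p_1\le1/(k+1)$ is equivalent to $k\alpha_1^2\le k-1$, that is, to $\theta_1^2\le k-1$. Now use \eqref{secular} and Theorem \ref{red}.
\end{proof}

Since $\lceil\lambda\rceil\ge2$, the Theorem covers every star with $\alpha_1^2\le1/2$.

\subsection{Dominant Case}
Strong edges, however many there are, raise the width above $\lceil\lambda\rceil$ by at most one. This follows from a bound that holds for every factor model.

\begin{thm}\label{dom}
If a correlation matrix is written as $\Sigma_x=\Sigma_t+D$, with $\Sigma_t\succeq0$ and $D\succeq0$ diagonal, then
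\begin{equation}\label{trace}
w(\Sigma_x)\le\lceil\tr\Sigma_t\rceil+1 .
\end{equation}
Consequently every star satisfies
\begin{equation}\label{sand}
\lceil\lambda\rceil\le w(\Sigma_x)\le\lceil\mu\rceil+1\le\lceil\lambda\rceil+1 .
\end{equation}
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{dom}}]
Put $x_i=(\Sigma_t)_{i,i}\in[0,1]$. An index with $x_i=0$ forms a $1\times1$ block of $\Sigma_x$ and can be discarded. Take $S$ from Lemma \ref{pair} with $k=\lceil\tr\Sigma_t\rceil+1$. Let $R$ be diagonal, with $R_{i,i}=1/x_i$ for $i\in S$ and $R_{i,i}=0$ otherwise. The matrix $R\Sigma_tR$ is positive semidefinite and supported on $S\times S$, so it lies in $\mathcal F_k$. We have $\E[R_{i,i}R_{j,j}]=1$ for $i\ne j$ and $\E[R_{i,i}^2]=1/x_i$. Hence $\E[R\Sigma_tR]=\Sigma_x$, which proves \eqref{trace}. For a star take $\Sigma_t=\vec\alpha\vec\alpha\,'$, and use \eqref{lower} and $\mu<\lambda$.
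\end{proof}

The bounds \eqref{sand} determine the width whenever $[\mu,\lambda)$ contains an integer. For example, $w(\Sigma_x)=\mu+1$ if $\mu$ is an integer. We do not have a criterion that chooses between the two values for every dominant star. The larger value does occur, and it occurs arbitrarily close to the threshold of Theorem \ref{nd}.

\begin{prop}\label{sharp}
For every integer $k\ge3$ and every $\epsilon>0$ there is a star with $\lambda=k$, $\theta_1^2<k-1+\epsilon$ and $w(\Sigma_x)=k+1$.
\end{prop}
\begin{proof}[\textbf{Proof of Proposition \ref{sharp}}]
Let $n=k+1$. Choose $p_1>\dots>p_n$ close to $1/(k+1)$ with sum $1$, and set $\alpha_i^2=(k-1)p_i/(1-p_i)$. Then \eqref{pi} holds with $\vec a=\vec1$, so $\lambda=k$, and $\theta_1^2$ is as close to $k-1$ as we wish.

Suppose that the matrix $M$ of Lemma \ref{diag} is a sum of terms $\vec v\vec v\,'$ with $\vec v$ $k$-sparse. Since \eqref{cs} vanishes, each $\vec v$ gives equality in the Cauchy--Schwarz inequality, and so is a multiple of some $\vec1-\vec e_l$. Thus $M=\sum_lc_l(\vec1-\vec e_l)(\vec1-\vec e_l)'$, and $p_ip_j=\sum_lc_l-c_i-c_j$ for $i\ne j$. It follows that $p_1p_2+p_3p_4=p_1p_3+p_2p_4$, that is, $(p_1-p_4)(p_2-p_3)=0$. This is a contradiction.
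\end{proof}

\subsection{CMDFA under a Width Constraint}
Narrow factors must carry more information than the hub. For a star and an integer $k\ge2$, put
\[
r_i=\frac{\alpha_i^2}{k-1+\alpha_i^2},\qquad p_i^*=\frac{r_i+\sqrt{r_i^2+4\tau r_i}}2 .
\]
If $k>\lambda$, then $\sum_ir_i=\phi(k)<1$. In that case there is a unique $\tau>0$ with $\sum_ip_i^*=1$, and we fix this value.

\begin{thm}\label{ci}
If $k\le\lambda$, then $C_k=\infty$. If $k>\lambda$, then
\begin{equation}\label{ck}
C_k\ge\frac12\log|\Sigma_x|+\frac12\sum_{i=1}^n\log\frac{1-r_i}{1-r_i/p_i^*}.
\end{equation}
Equality holds if $k=2$ or $p_1^*\le1/(k+1)$, and in particular whenever $\lambda<k\le\mu/\alpha_1^2-1$.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{ci}}]
Let $D$ be feasible in \eqref{prog}. Then $\Sigma_x-D=\Sigma_t(\vec a)$, where $a_i>0$ because the off-diagonal entries are nonzero. In the variables \eqref{pi},
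\begin{equation}\label{di}
D_{i,i}=1-a_i=\frac{1-r_i/p_i}{1-r_i}.
\end{equation}
So $p_i>r_i$, while $\sum_ip_i\le1$ by Lemma \ref{diag}. This is impossible if $k\le\lambda$.

Let $k>\lambda$. The function $\log(1-r_i/p)$ is concave for $p>r_i$. Its derivative $r_i/(p(p-r_i))$ equals $1/\tau$ at $p_i^*$. Hence
\[
\sum_i\log\frac{1-r_i/p_i}{1-r_i/p_i^*}\le\frac1\tau\sum_i(p_i-p_i^*)\le0,
\]
which gives \eqref{ck}. We have $r_i<p_i^*<1$, and $p_1^*$ is the largest $p_i^*$. So if $k=2$ or $p_1^*\le1/(k+1)$, Lemma \ref{diag} shows that the matrix \eqref{di} with $p_i=p_i^*$ is feasible, and equality holds.

Finally, $p_i^*/r_i$ and $r_i/\alpha_i^2$ both decrease as $\alpha_i$ increases. Thus $p_i^*\ge p_1^*\alpha_i^2/\alpha_1^2$, and summing gives $p_1^*\le\alpha_1^2/\mu$.
\end{proof}

\subsection{Bounds for Gaussian Trees}\label{sectree}
We now consider correlation matrices whose inverse has non-positive off-diagonal entries. Up to sign changes, this class contains the correlation matrix of any set of nodes of a nondegenerate Gaussian tree model; see \cite{luz}. Indeed, the signs can be chosen to make all edge correlations non-negative. The precision matrix of the whole tree then has the required sign pattern, and Schur complements preserve that pattern.

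We will write $\Sigma_x$, up to scaling, as the second moment of a random vector that is sparse on average. The next Lemma says when this gives an exactly sparse decomposition.

\begin{lem}\label{semi}
Let $k\ge2$ be an integer, and let $\vec v$ be a square integrable random vector. Suppose that every seminorm $\nu$ on $\mathbb R^n$ satisfies
\[
\E\big[N(\vec v)\,\nu(\vec v)^2\big]\le\frac{k+1}2\,\E\,\nu(\vec v)^2 .
\]
Then $\E[\vec v\vec v\,']\in\mathcal F_k$.
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{semi}}]
As $\mathcal F_k$ is a closed convex cone, it suffices to show $\E Q(\vec v)\ge0$ for each quadratic form $Q$ that is non-negative on $k$-sparse vectors. Let $m=\lfloor k/2\rfloor$ and define the seminorm
\[
\nu(\vec z)=\inf\Big\{\sum_l\sqrt{Q(\vec z_l)}:\ \vec z=\sum_l\vec z_l,\ N(\vec z_l)\le m\Big\},
\]
where the sums are finite. On the span of two $m$-sparse vectors $Q$ is positive semidefinite, so its bilinear form obeys the Cauchy--Schwarz inequality there. Expanding $Q(\sum_l\vec z_l)$ therefore gives $|Q(\vec z)|\le\nu(\vec z)^2$ for all $\vec z$. We claim that
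\begin{equation}\label{point}
Q(\vec z)\ge\Big(1-\frac{2N(\vec z)}{k+1}\Big)\nu(\vec z)^2 .
\end{equation}
If $N(\vec z)\le m$, then $Q(\vec z)\ge\nu(\vec z)^2$ by the definition of $\nu$. If $m<N(\vec z)\le k$, the left side of \eqref{point} is non-negative and the right side is non-positive. If $N(\vec z)\ge k+1$, the right side is at most $-\nu(\vec z)^2$. This proves \eqref{point}, and taking expectations finishes the proof.
\end{proof}

The random vector comes from the classical link between Gaussian covariances and occupation times of Markov chains \cite{mr}. Suppose that $K=\Sigma_x^{-1}$ is irreducible with non-positive off-diagonal entries. By Perron--Frobenius there is a positive unit vector $\vec\psi$ with $K\vec\psi=\vec\psi/\lambda$. Put $\Psi=\diag(\vec\psi)$.

Consider the continuous time chain that jumps from $i$ to $j$ at rate $-K_{i,j}\psi_j/\psi_i$. It is reversible for the distribution $\pi_i=\psi_i^2$, and it leaves $i$ at total rate $K_{i,i}-1/\lambda$. Kill it at an independent exponential time $\zeta$ of mean $\lambda$. The killed chain has generator $-\Psi^{-1}K\Psi$. Let $\ell_j$ be the total time it spends at $j$. With subscripts indicating the initial law,
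\[
\E_i\ell_j=(\Sigma_x)_{i,j}\frac{\psi_j}{\psi_i},\qquad \E_j\ell_j=1,\qquad \E_\pi\ell_j=\lambda\pi_j .
\]
The strong Markov property at the first visit to $j$ gives
\begin{equation}\label{hit}
\PP_\pi(\ell_j>0)=\lambda\pi_j .
\end{equation}
Writing $\ell_i\ell_j$ as a double time integral and ordering the two times gives
$\E_\pi[\ell_i\ell_j]=\lambda\pi_i\E_i\ell_j+\lambda\pi_j\E_j\ell_i$. That is,
\begin{equation}\label{kac}
\E_\pi[\vec\ell\,\vec\ell\,']=2\lambda\,\Psi\Sigma_x\Psi .
\end{equation}
By \eqref{hit}, the chain visits $\lambda$ states on average. We need this to remain true, up to a constant, after weighting by any squared seminorm.

\begin{lem}\label{walk}
Every seminorm $\nu$ satisfies
\[
\E_\pi\big[N(\vec\ell)\,\nu(\vec\ell)^2\big]\le8\lambda\,\E_\pi\,\nu(\vec\ell)^2 .
\]
\end{lem}
\begin{proof}[\textbf{Proof of Lemma \ref{walk}}]
Fix $j$ and first start the chain at $j$. Call an excursion from $j$ \emph{final} if it is killed before returning; killing at $j$ itself counts as an empty final excursion. The chain can be built from two independent Poisson processes, one of returning excursions and one of final excursions, both indexed by the time spent at $j$. Hence under $\PP_j$,
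\[
\vec\ell=\vec L(\eta)+\vec U .
\]
Here $\eta=\ell_j$ is the index of the first final excursion, and is exponential with mean $\E_j\ell_j=1$. The vector $\vec U$ is the occupation vector of that excursion. The vector $\vec L(t)$ is $t\vec e_j$ plus the occupation vectors of the returning excursions with index at most $t$. The process $\vec L$ has stationary independent increments, and $\vec L,\eta,\vec U$ are independent.

Now work under $\PP_\pi(\,\cdot\mid\ell_j>0)$. By the strong Markov property,
\[
\vec\ell=\vec U_0+\vec L(\eta)+\vec U,
\]
where $\vec U_0$ is the occupation vector before the first visit to $j$, and $(\vec L,\eta,\vec U)$ is as above and independent of $\vec U_0$. Reversing time on $[0,\zeta]$ preserves $\PP_\pi$ and the event $\{\ell_j>0\}$. It exchanges the part of the path before the first visit to $j$ with the part after the last visit. So $\vec U_0$ and $\vec U$ have the same law.

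Consequently $\vec\ell$ is the sum of the two vectors
\[
\vec U_0+\vec L(\eta/2)\quad\text{and}\quad\vec U+\vec L(\eta)-\vec L(\eta/2),
\]
each distributed as $\vec U+\vec L(\eta/2)$. The density of $\eta/2$ is $2e^{-2t}\le2e^{-t}$. By the triangle inequality,
\begin{align*}
\E_\pi\big[\nu(\vec\ell)^2\mid\ell_j>0\big]&\le4\,\E\,\nu\big(\vec U+\vec L(\eta/2)\big)^2\\
&\le8\int_0^\infty e^{-t}\,\E\,\nu\big(\vec U+\vec L(t)\big)^2dt\\
&=8\,\E_j\,\nu(\vec\ell)^2 .
\end{align*}
Multiply by \eqref{hit} and sum over $j$.
\end{proof}

\begin{thm}\label{tree}
Let $\Sigma_x$ be a positive definite correlation matrix whose inverse has non-positive off-diagonal entries. Then
\[
\lambda\le w(\Sigma_x)<16\lambda .
\]
In particular this holds for the observables of every nondegenerate Gaussian latent tree.
\end{thm}
\begin{proof}[\textbf{Proof of Theorem \ref{tree}}]
The lower bound is \eqref{lower}. For a block diagonal matrix, $w$ and $\lambda$ are the maxima of their values on the blocks, so we may assume that $\Sigma_x^{-1}$ is irreducible. Let $k=\lceil16\lambda\rceil-1$. Lemmas \ref{semi} and \ref{walk} show that the matrix \eqref{kac} lies in $\mathcal F_k$. Hence so does $\Sigma_x$.
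\end{proof}

\subsubsection{Limits of the Bound}
We do not know the best constant in Theorem \ref{tree}, but it is at least $2$, so the additive bound \eqref{sand} does not extend to trees. To see this, take two latent nodes with correlation $\epsilon>0$, each joined to $m$ leaves by edges of weight $\beta$. At $\beta=1$ we have $\lambda=m(1+\epsilon)$, and every vector in the range of the matrix is constant on each group of leaves. Some vector in any decomposition must meet both groups, so the width is $2m$. Since $\mathcal F_{2m-1}$ is closed, the width is still $2m$ for $\beta<1$ close to $1$.

Without the sign condition no bound in terms of $\lambda$ is possible. For $n=4s$, the correlation matrix $A$ with entries
\[
A_{i,j}=\frac1s\sum_{h=1}^s\cos\frac{2\pi h(i-j)}n
\]
has largest eigenvalue $2$. A nonzero vector in its range consists of samples of a trigonometric polynomial of degree at most $s$, and so has at most $2s$ zero entries. Hence $w(A)\ge n/2$. By closedness the same bound holds for the positive definite matrix $(1-\epsilon)A+\epsilon I$ when $\epsilon$ is small.

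\section{Numerical Data}
Table \ref{tab} compares the exact width of four stars with the earlier bound \eqref{old}. The first row is given by Theorem \ref{nd}, where Theorem \ref{dom} alone would allow $4$ or $5$. In the second and third rows $\mu$ is an integer, so \eqref{sand} determines the width, although the third star is $4$-dominant. The last row is the construction of Proposition \ref{sharp} with $\vec p=(0.3,0.3,0.2,0.2)$, for which $(p_1-p_4)(p_2-p_3)\ne0$.

\begin{table}[h]
\centering
\caption{Stars with $\alpha_1=\alpha_2$ and $\alpha_3=\dots=\alpha_n$}
\label{tab}
\begin{tabular}{ccccccc}
\toprule
$n$&$\alpha_1^2$&$\alpha_3^2$&$\mu$&$\lambda$&bound \eqref{old}&$w(\Sigma_x)$\\
\midrule
1002&0.5&0.0021&3.1&3.954&502&4\\
1002&0.5&0.0030&4&4.884&502&5\\
1002&0.9&0.0012&3&3.527&902&4\\
4&6/7&1/2&19/7&3&4&4\\
\bottomrule
\end{tabular}
\end{table}

For equal weights, Theorem \ref{ci} applies to every $k$ with $\lambda<k<n$ and gives
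\[
C_k=\frac12\log|\Sigma_x|+\frac n2\log\frac{k-1}{k-\lambda}.
\]
Take $n=11$ and $\alpha_i^2=0.2$, so that $\lambda=3$. The hub carries $0.661$ nats, while $C_{10}=0.816$, $C_6=2.243$ and $C_4=5.476$. Factors of width three still generate the distribution, but only with infinite mutual information. Factors of width two cannot generate it.

\end{document}
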